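# A Short Proof that Disagreement Bounds Error

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of Abney's theorem that disagreement between weakly dependent rules bounds their error, explains the form of the dependence threshold, and shows that the same argument works for any finite number of labels.

## 1 Overview

In *co-training* (Blum and Mitchell, 1998), two classifiers are learned from two "views" of data that are mostly unlabeled. One can measure how often the classifiers disagree without knowing any labels, so it is natural to ask when low disagreement guarantees low error.

A guarantee of this kind is proved in (Dasgupta et al., 2001), for views that are independent given the label. Abney (2002) argues that independence is unrealistic, and obtains a guarantee under a milder condition, *weak rule dependence*. That result, his theorem 3, is the main theorem of his analysis and the subject of this paper.

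Abney's proof is elementary, but it has many parts. It separates positive from negative correlation, introduces two auxiliary conditional probabilities, solves a pair of equations for them, substitutes the solutions into a comparison of areas, and distinguishes four arrangements of minority values. Later analyses, such as (Balcan et al., 2004) and (Wang and Zhou, 2017), study the co-training process under differently formulated assumptions. The original proof is the only one I know for the theorem as stated.

I give a proof that needs none of those steps. The idea is to regard the rule $F$, rather than the label, as the thing to be predicted. One chain of inequalities shows that the second rule predicts $F$ no better than some function of the label does. The nontriviality hypothesis says that this function is not constant, and the theorem follows.

Several ingredients have earlier sources. The intermediate statement that disagreement bounds the minority probability is Abney's; I prove it afresh. Writing a joint probability as a product plus a covariance is standard; see (Gorbett et al., 2026) for a recent application to shared errors. Measuring a predictor against the most probable value is the idea behind the $\lambda$ of (Goodman and Kruskal, 1954). Under independence, the comparison between the second rule and the label is a data-processing argument, and related information-theoretic treatments of co-training appear in (Kong and Schoenebeck, 2018) and (McAllester, 2018). No result from any of these papers is assumed below.

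## 2 Problem Setting and Notation

An instance is drawn at random. Its label is $Y$, and two rules make predictions $F$ and $G$. As in Abney's theorem, the rules do not abstain, and all three variables take values in $\{+,-\}$. A bar denotes the opposite value. In co-training, $F$ and $G$ are computed from different views, but we will not need that restriction.

We write $P_y$ for probability conditional on $Y=y$, ignoring any class of probability zero. With $y$ understood, let

$$p_1=\min_u P_y[F=u],\qquad q_1=1-p_1,\qquad p_2=\min_v P_y[G=v].$$

Let $h(y)$ be the most probable value of $F$ given $Y=y$, with ties broken arbitrarily. Thus $P_y[F\neq h(y)]=p_1$.

## 3 Weak Rule Dependence

Abney measures the dependence between the rules within class $y$ by

$$d_y=\frac12\sum_{u,v}\bigl|\,P_y[G=v\mid F=u]-P_y[G=v]\,\bigr|.$$

**Definition 1 (Abney)** *The pair $F,G$ has* weak rule dependence *if, in each class $y$,*

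$$d_y\le p_2\,\frac{q_1-p_1}{2p_1q_1}.$$

The condition is undefined in a class where $p_1=0$. We require nothing of such a class, which gives the theorem its strongest reading. Rules that are independent given the label have $d_y=0$, so they are included.

## 4 Disagreement and Error

**Theorem 1 (Abney)** *Suppose that $F,G$ have weak rule dependence and meet the nontriviality condition $\Pr[F\neq G]<\min_u\Pr[F=u]$. Then*

$$\Pr[F\neq Y]\le\Pr[F\neq G]\qquad\text{or}\qquad\Pr[\bar F\neq Y]\le\Pr[F\neq G].$$

To prove this, fix a class $y$. The $2\times2$ table of differences

$$P_y[F=u,\,G=v]-P_y[F=u]\,P_y[G=v]$$

has zero row and column sums, so its four entries have the same absolute value $c$. The $(u,v)$ term in the sum defining $d_y$ is $c/P_y[F=u]$. Hence $d_y=c/p_1+c/q_1=c/(p_1q_1)$, and weak rule dependence reads

$$2c\le p_2(q_1-p_1). \tag{1}$$

(If $p_1=0$, then $c=0$, and (1) holds automatically.)

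Let $g=P_y[G\neq h(y)]$, and note that $g\ge p_2$. The rules can disagree in two ways, and each has probability within $c$ of the product of its marginals. Therefore, by (1),

$$P_y[F\neq G]\;\ge\;p_1(1-g)+q_1g-2c\;=\;p_1+g(q_1-p_1)-2c\;\ge\;p_1. \tag{2}$$

Averaging over $y$ gives

$$\Pr[F\neq G]\;\ge\;\Pr[F\neq h(Y)]. \tag{3}$$

If $h$ were constant, the right side would be at least $\min_u\Pr[F=u]$, contrary to nontriviality. So $h(Y)$ is $Y$ or $\bar Y$, and (3) is the desired inequality. ∎

## 5 What Has Been Simplified

The proof is now complete. It differs from the original in three places.

First, there is nothing to solve. Abney expresses the two conditional probabilities of $G$ given $F$ in terms of $p_1$, $p_2$ and $d_y$, and the threshold emerges from solving an inequality for $d_y$. In (2), each part of the threshold can be read off. Independent rules would disagree with probability at least $p_1$ plus a surplus of $p_2(q_1-p_1)$, which is the numerator. Dependence removes at most $p_1q_1d_y$ from each of two cells, which accounts for the denominator.

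Second, no cases are needed within a class. Only the size of the differences enters (2), so the sign of the correlation is irrelevant. It is also irrelevant whether $F$ and $G$ have the same minority value, since $g\ge p_2$ either way. The original area calculation tacitly assumes that they do.[^1]

Third, the arrangements of minority values across classes need not be examined. Inequality (3) holds for all of them at once. It says that one of the four functions of the label, namely $+$, $-$, $Y$ and $\bar Y$, is at least as close to $F$ as $G$ is. The first two are what nontriviality excludes, and the last two are the conclusion.

A hypothetical example shows that the shorter argument gives nothing away in the threshold. Let the labels be equally likely. In each class, let each rule err with probability $1/4$, and let both err together with probability $1/16+c$, where $0\le c\le 3/16$. The disagreement is $3/8-2c$, so nontriviality holds. Condition (1) says that $c\le1/16$, and this is exactly the range in which the disagreement is at least the error $1/4$.

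[^1]: The hypotheses do not force this. Take equally likely labels and conditionally independent rules. Let $F$ be correct with probability $.9$ in both classes, and let $G$ be correct with probability $.9$ in one class and $.4$ in the other. The disagreement is $.38<.5$, but the minority values differ in the second class.

## 6 More Than Two Labels

The same argument applies when $F$, $G$ and $Y$ take values in any finite set of two or more labels. Multi-class rules are treated in (Dasgupta et al., 2001) under independence; here we allow dependence.

Define $h(y)$ as before, choosing it arbitrarily on classes of probability zero, and put

$$\begin{aligned}
g_y&=P_y[G\neq h(y)],\\
\gamma_y&=P_y[F=h(y)]-\max_{u\neq h(y)}P_y[F=u],\\
e_y&=P_y[F=G]-\sum_u P_y[F=u]\,P_y[G=u].
\end{aligned}$$

Here $\gamma_y$ is the lead of the most probable value over the runner-up, and $e_y$ is the agreement in excess of chance, the numerator of the $\kappa$ of (Cohen, 1960).

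**Definition 2** *The pair $F,G$ has* bounded excess agreement *if*

$$\sum_y\Pr[Y=y]\,(e_y-g_y\gamma_y)\le0.$$

For two labels, weak rule dependence implies this condition, because $e_y\le2c\le p_2(q_1-p_1)\le g_y\gamma_y$ in each class.

**Theorem 2** *Suppose that $\Pr[F\neq G]<\min_u\Pr[F=u]$. If $F,G$ have bounded excess agreement, then some permutation $\pi$ of the labels satisfies*

$$\Pr[F\neq\pi(Y)]\le\Pr[F\neq G].$$

*For two labels, bounded excess agreement is also necessary for this conclusion.*

For every $u\neq h(y)$, we have $P_y[F=u]\le P_y[F=h(y)]-\gamma_y$. Substituting into the definition of $e_y$ gives

$$P_y[F=G]\le P_y[F=h(y)]+e_y-g_y\gamma_y. \tag{4}$$

Averaging over $y$ and taking complements yields (3) again. If $h$ omitted a value $u$, then $\Pr[F\neq h(Y)]$ would be at least $\Pr[F=u]$, contrary to nontriviality. So $h$ is onto, and we may take $\pi=h$.

For necessity, note that (4) is an equality when there are two labels. The sum in definition 2 then equals $\Pr[F=G]-\Pr[F=h(Y)]$. If $\pi$ is as in the theorem, then

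$$\Pr[F=G]\le\Pr[F=\pi(Y)]\le\Pr[F=h(Y)]$$

by the choice of $h$, so the sum is at most zero. ∎

## 7 Conclusion

We have proved Abney's theorem, with its original hypotheses and bound, from a single estimate on the two cells in which the rules disagree. Weak rule dependence ensures that the second rule predicts the first no better than the best function of the label does, and nontriviality ensures that this function is a relabeling. The same two steps give the bound for any finite number of labels.
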